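# The Cost of Counting Clusters in a Constraint Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund, Pelleg and Richter estimate the number of clusters in an $n$-node constraint graph by querying a few of its edges. With about $2p^{-2}\ln^2(1/p)$ queries they find a number between the number of clusters of size at least $pn$ and the number of all clusters. We determine the cost of this task for noise-free constraints, including its leading constant. With error probability $\delta$,
$$\Big(\frac12+o(1)\Big)\frac1{p^2}\ln\frac1{p\delta}$$
adaptive queries are necessary and sufficient, provided that $p\to0$, $\delta$ is bounded away from 1, and $n\gg p^{-1}\ln(1/(p\delta))$. A non-adaptive algorithm attains the same order. For their second task, counting at most $k$ clusters whose sizes are within a ratio $\alpha$, we determine the cost to within a factor $2-\alpha+o(1)$, for large $k$ and $n$ and for $\alpha$ and $\delta$ bounded away from 1. The main tool is an inequality, valid for every graph, that uses Kempe chains to bound from below the growth in the number of colorings when one color is added.

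## 1 Introduction

Pairwise constraints describe a clustering without naming its classes. A *must-link* (ML) constraint places two points in the same cluster, and a *cannot-link* (CL) constraint separates them. Reading the whole constraint graph is impractical for large data sets, but some of its features can be learned from very few edges. One of these is the number of clusters, which many clustering algorithms need as input.

Freund, Pelleg and Richter [1] considered two versions of this task. In both, the input is a hidden partition of $n$ nodes, and a *query* reveals the type of one edge chosen by the algorithm.

- **Threshold$(p)$.** Return an integer between the number of *big* clusters, those with at least $pn$ nodes, and the number of all clusters.
- **Balanced$(k,\alpha)$.** Return the number of clusters, given that it is at most $k$ and that the smallest cluster has at least $\alpha$ times the size of the largest.

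An algorithm has *budget* $Q$ and *error* $\delta$ if, on every admissible input, with probability at least $1-\delta$ it stops within $Q$ queries and answers correctly. The first algorithm of [1] solves Threshold$(p)$ with error $p$ and budget about $2p^{-2}\ln^2(1/p)$. The second solves Balanced$(k,\alpha)$, without knowing $k$, with error $1/4$ and budget $O((k/\alpha)^2\ln^2(k/\alpha))$. No lower bounds are given there.

Most other work on these queries concerns recovering the entire partition, in the worst case [2], on average [3], or in few rounds [4, 5]. Such bounds charge for classifying every node, which a counting algorithm need not do. Chakrabarty, Dudeja and Saulpic [5] also show that one round is insufficient to estimate the number of clusters cheaply when cluster sizes are unrestricted. Lower bounds for support estimation from labeled samples [6] carry over to our setting, but they cannot exceed order $p^{-1}\ln(1/(p\delta))$, since that many labels suffice.

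The closest later work we know is by Sarmasarkar, Reddy and Karamchandani [7], who identify the heavy classes of a distribution using pairwise queries. Their lower bound for that model also goes through labeled samples, and their stronger bound is for a modified bandit model. The difficulty in the unrestricted model is that an algorithm may compare unclassified nodes with one another, so that one query tells it something about both endpoints.

This paper shows that such strategies do not improve the leading term for Threshold$(p)$. Our results are for exact answers, with $p\to0$ or $k\to\infty$. The lower bounds assume that $\delta$ is bounded away from 1 and that $n$ is large enough, as specified in Theorem 2.2.

1. The optimal budget for Threshold$(p)$ is $(1+o(1))\frac1{2p^2}\ln\frac1{p\delta}$. At $\delta=p$, the bound of [1] can therefore be improved by a factor $(2+o(1))\ln(1/p)$, and by no more. The transition is sharp: with a fixed fraction less than $\frac12p^{-2}\ln(1/p)$ queries, no fixed positive success probability can be guaranteed.
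2. The order $p^{-2}\ln(1/(p\delta))$ is attainable with all queries chosen in advance.
3. For $\alpha$ bounded away from 1, the optimal budget for Balanced$(k,\alpha)$ is between $\frac{1-o(1)}{2-\alpha}$ and $1+o(1)$ times $\frac{k^2}{2\alpha}\ln\frac k\delta$. For small fixed $\alpha$ and fixed $\delta$ the upper constant is not optimal, because comparing unclassified nodes does help in this problem.

The lower bounds are the main contribution. The algorithm that matches the first of them is the familiar comparison with cluster representatives.

**Paper organization.** Section 2 proves the lower bounds. Section 3 gives the algorithms. Section 4 lists what remains open.

## 2 Lower bounds

We proceed in two stages. First we bound the evidence that any set of constraints can give against the presence of one extra cluster. Then we build a random input with many places where an extra cluster may be present, and show that the algorithm cannot settle all of them.

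### 2.1 A word on Kempe chains

Let $H$ be a set of constraints on a finite set of nodes. A coloring $\sigma$ of the nodes is *consistent* with $H$ if ML edges join equal colors and CL edges join different colors.

For distinct colors $a,b$, let $H_{ab}$ be the graph formed by the nodes colored $a$ or $b$ and all constraints, of either type, among them. Its connected components, including isolated nodes, are *Kempe chains*. Exchanging $a$ and $b$ on one chain preserves consistency and leaves $H_{ab}$ unchanged. Let $R_{ab}$ be the number of nodes of $H_{ab}$ minus its number of components, and put
$$R(H,\sigma)=\sum_{a<b}R_{ab}.$$

Now suppose that an algorithm builds $H$ one query at a time. Call a query an *$ab$-join* if it connects two components of the current $H_{ab}$. There are exactly $R_{ab}$ such queries. Let $W_{ab}$ be the number of them answered CL. Each CL answer counts toward at most one $W_{ab}$.

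The next observation is familiar from the two-color majority problem [8]. We apply it to every pair of colors.

**LEMMA 2.1.** *Suppose the node colors are independent and identically distributed, and $a$ and $b$ are equally likely. For every deterministic algorithm,*
$$E(R_{ab}-2W_{ab})^2=E R_{ab}=2EW_{ab}.$$

*Proof.* Condition on the set $S$ of nodes colored $a$ or $b$, and on all colors outside $S$. This determines the answer to any query with an endpoint outside $S$. Given the answers so far, the coloring of $S$ is uniform among the consistent ones. Exchanging colors on one component shows that an $ab$-join is answered CL with conditional probability $1/2$. Thus $R_{ab}-2W_{ab}$ is a bounded martingale that moves by $\pm1$ at each join and otherwise stays fixed. Both identities follow. ∎

### 2.2 The effect of one extra cluster

Fix an integer $j\ge2$. For $0\le\beta\le1$, let $P_\beta$ color the nodes independently, using each of $1,\dots,j$ with probability $1/(j+\beta)$ and the extra color $0$ with probability $\beta/(j+\beta)$. Write $P_\beta(H)$ for the probability that the coloring is consistent with $H$. If $P_0(H)>0$, let $\bar R(H)$ be the average of $R(H,\sigma)$ over the consistent colorings with colors $1,\dots,j$.

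**THEOREM 2.1.** *If $P_0(H)>0$ and $0<\beta\le1$, then*
$$\ln\frac{P_0(H)}{P_\beta(H)}\le\frac{(2-\beta)\ln(1+\beta/j)}{j-1}\,\bar R(H).$$

When $\beta=1$ and all constraints are CL, the theorem compares two consecutive values of a chromatic polynomial. The assertion that the left side is then at most zero is known as the *shameful inequality*. It holds when the number of colors is large relative to the order or maximum degree of the graph, but fails in general [9, 10]. Adaptive algorithms can produce arbitrary graphs, so we need a bound with no such restriction. Our proof uses entropy with sequential exposure, a method also found in [11, 12].

*Proof.* Contract each connected component of the ML edges to a *block*. Let $G$ be the graph of CL edges between blocks, and fix an order on the blocks. Give a block $v$ with $s_v$ nodes the weight $w_v=\beta^{s_v}$.

Let $Z(\cdot)$ count proper $j$-colorings, let $N$ be the number of nodes, and put $\gamma=\ln(1+\beta/j)$. The blocks of color 0 form an independent set of $G$, so
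$$\ln\frac{P_0(H)}{P_\beta(H)}=N\gamma-\ln\Lambda,\qquad \Lambda=\sum_{I\text{ independent}}\frac{Z(G-I)}{Z(G)}\prod_{v\in I}w_v.\tag{1}$$
We bound $\Lambda$ from below in four steps. Throughout, $\sigma$ is a uniform proper $j$-coloring of $G$, and $\pi_v$ is the conditional distribution of $\sigma_v$ given the colors of the earlier blocks. Ent denotes entropy in natural units.

*Step 1: deleting an independent set.* Let $d_v(\sigma)\ge1$ be the number of colors absent from the neighbors of $v$. If $I$ is independent, exactly $\prod_{v\in I}d_v(\sigma)$ proper colorings agree with $\sigma$ outside $I$. Counting only the colorings of $G-I$ that extend to $G$, and applying Jensen's inequality, we get
$$\frac{Z(G-I)}{Z(G)}\ge E\prod_{v\in I}\frac1{d_v}\ge\prod_{v\in I}\exp(-E\ln d_v).$$
Now $E\ln d_v$ is the entropy of $\sigma_v$ given all other colors. It is therefore at most $e_v=E\,\mathrm{Ent}(\pi_v)$. Hence $\Lambda\ge\sum_Iu(I)$, where $u(I)=\prod_{v\in I}w_v\exp(-e_v)$. By the nonnegativity of relative entropy, every random independent set $J$ satisfies
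$$\ln\Lambda\ge\mathrm{Ent}(J)+E\ln u(J).\tag{2}$$

*Step 2: imitating an existing color class.* Form $J$ by keeping each block $v$ of color 1 independently with probability $\tau_v=jw_v/(j+w_v)<1$. By symmetry of the colors, $\Pr(v\in J)=\tau_v/j$, so
$$E\ln u(J)=\frac1j\sum_vE\sum_{c=1}^j\tau_v\pi_v(c)\ln\big(w_v\pi_v(c)\big).$$
Expand $\mathrm{Ent}(J)$ by the chain rule. In the term for $v$, condition additionally on the colors of the earlier blocks, which can only lower that term. With $h$ the binary entropy function, this gives
$$\mathrm{Ent}(J)\ge\sum_vE\,h(\tau_v\pi_v(1))=\frac1j\sum_vE\sum_{c=1}^jh(\tau_v\pi_v(c)).$$
Since $w_v/\tau_v=1+w_v/j$, substitution in (2) yields
$$\ln\Lambda\ge\sum_vE\,\frac1j\sum_{c=1}^j\psi_v(\pi_v(c)),\tag{3}$$
where
$$\psi_v(x)=\tau_vx\ln(1+w_v/j)-(1-\tau_vx)\ln(1-\tau_vx).$$
This function is concave and nonnegative on $[0,1]$, with $\psi_v(0)=0$ and $\psi_v(1/j)=\ln(1+w_v/j)$.

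*Step 3: an inequality for probability vectors.* We claim that every probability vector $\pi$ on $j$ colors satisfies
$$\frac1j\sum_c\psi_v(\pi(c))\ge\frac{\psi_v(1/j)}{j-1}\sum_{a\ne b}\min\{\pi(a),\pi(b)\},\tag{4}$$
where the last sum is over ordered pairs.

We may assume $\pi(1)\ge\dots\ge\pi(j)$. On this simplex the left side is concave and the right side is linear. So it suffices to check the vertices, which are the uniform distributions on $\{1,\dots,i\}$ for $1\le i\le j$. There (4) reads
$$\psi_v(1/i)\ge t\,\psi_v(1/j),\qquad t=\frac{j(i-1)}{i(j-1)}\in[0,1].$$
This follows from concavity and $\psi_v(1)\ge0$, because $1/i=t/j+(1-t)$.

*Step 4: counting Kempe chains.* Let $A^v_{ab}$ be the event that $\sigma_v=a$ and $v$ is the first block of its chain in $H_{ab}$. Exchanging the colors on that chain is a bijection from $A^v_{ab}$ to $A^v_{ba}$ that fixes the colors of all earlier blocks. Given those colors, the probability of $A^v_{ab}$ is therefore at most $\min\{\pi_v(a),\pi_v(b)\}$.

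Every chain $K$ has exactly one first block $v(K)$. So (3) and (4) give
$$\ln\Lambda\ge\frac1{j-1}E\sum_K\ln\big(1+w_{v(K)}/j\big),$$
where $K$ ranges over the chains of all unordered color pairs. If $K$ has $|K|$ nodes and its first block has $s\le|K|$ nodes, then concavity of the logarithm and Bernoulli's inequality give
$$\ln(1+\beta^s/j)\ge\beta^{s-1}\gamma\ge\gamma\big(1-(1-\beta)(|K|-1)\big)=\gamma\big(|K|-(2-\beta)(|K|-1)\big).$$
Finally, $\sum_K|K|=(j-1)N$ and $\sum_K(|K|-1)=R(H,\sigma)$. Thus
$$\ln\Lambda\ge N\gamma-\frac{(2-\beta)\gamma}{j-1}\bar R(H),$$
and (1) completes the proof. ∎

For $\beta=1$ the theorem gives the exact rate at which CL answers can produce evidence against an extra cluster.

**COROLLARY 2.1.** *Run a deterministic algorithm on independent uniform colors. The relative entropy of its transcript under $j$ colors, with respect to its transcript under $j+1$ colors, is at most*
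$$\frac{2\ln(1+1/j)}{j-1}\cdot E[\text{number of CL answers}],$$
*with the expectation taken under $j$ colors. For every $j\ge2$, no smaller coefficient works for all $n$.*

*Proof.* Average Theorem 2.1 over the transcript and apply Lemma 2.1. For tightness, classify all $n$ nodes by comparing each with the known cluster representatives in random order. This produces at most $n(j-1)/2+j^2$ CL answers in expectation, and so does some fixed choice of the random bits. A partition with $\ell\le j$ parts has likelihood ratio $(1+1/j)^n(j+1-\ell)/(j+1)$. Hence the relative entropy is at least $n\ln(1+1/j)-\ln(j+1)$. Let $n\to\infty$. ∎

### 2.3 The effect of many possible extra clusters

**THEOREM 2.2.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for all $0<\delta\le1-\epsilon$ and all randomized adaptive algorithms with error $\delta$.*

1. *If $p\le1/C$ and $n\ge\frac Cp\ln\frac1{p\delta}$, then Threshold$(p)$ requires a budget greater than*
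$$(1-\epsilon)\frac1{2p^2}\ln\frac1{p\delta}.$$
*This holds even if every cluster is promised to be big.*

2. *If $0<\alpha\le1-\epsilon$, $k\ge C$ and $n\ge\frac{Ck}\alpha\ln\frac k\delta$, then Balanced$(k,\alpha)$ requires a budget greater than*
$$(1-\epsilon)\frac{k^2}{2\alpha(2-\alpha)}\ln\frac k\delta.$$

We describe a random input, prove three lemmas about it, and then derive the theorem. The plan of hiding many independent bits and showing that their sum stays uncertain follows lower bounds for noisy decision trees [13].

Fix $0<\eta\le1/10$, and set
$$j=\lceil16\eta^{-4}\rceil+1,\qquad\theta=\eta^2.$$
Let $0<\beta\le1$. There are $g$ *groups*, each with its own colors. Group $i$ has an independent bit $X_i$, equal to 1 with probability $\theta$. Each node independently chooses a uniform group $i$. It then chooses one of that group's colors, according to $P_0$ if $X_i=0$ and according to $P_\beta$ if $X_i=1$. Groups with $X_i=0$, and their colors, are called *plain*. The number of colors with positive probability is $gj+\sum_iX_i$.

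In the three lemmas, the algorithm is deterministic and makes at most $Q$ queries, where $Q\ge j(gj)^2$. The number $g$ is sufficiently large in terms of $\eta$.

Let $\mathcal F$ consist of the final transcript together with the group of every node. The algorithm does not see the groups while it runs. Let $H_i$ be the set of observed constraints inside group $i$, and put
$$q_i=\Pr(X_i=1\mid\mathcal F),\qquad V=\sum_iq_i(1-q_i),\qquad \Phi(x)=1-\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos t)}\,dt.$$
The function $\Phi$ is increasing and concave on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(x)\to1$ as $x\to\infty$.

**LEMMA 2.2.** *Given $\mathcal F$, the bits are independent, and whenever $P_0(H_i)>0$,*
$$\frac{q_i}{1-q_i}=\frac\theta{1-\theta}\cdot\frac{P_\beta(H_i)}{P_0(H_i)}.$$
*Given $\mathcal F$ and the bits, the coloring of a plain group $i$ is uniform among those consistent with $H_i$. Any guess of $\sum_iX_i$ based on $\mathcal F$ is wrong with conditional probability at least $\Phi(V)$.*

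*Proof.* Queries between groups are always answered CL. Given the groups, a feasible transcript therefore occurs exactly when the coloring of every group $i$ is consistent with $H_i$. The likelihood factors over the groups, which proves the assertions about the bits and the colorings.

For the last assertion, note that
$$|1-q+qe^{\mathrm it}|^2=1-2q(1-q)(1-\cos t)\le e^{-2q(1-q)(1-\cos t)}.$$
By Fourier inversion, each value of $\sum_iX_i$ has conditional probability at most $1-\Phi(V)$. ∎

The next lemma shows that the algorithm cannot concentrate its work inside the plain groups. The reason is that nothing it sees reveals how the plain colors are grouped.

**LEMMA 2.3.** *Condition on values of the bits with $g_0\ge(1-2\theta)g$ plain groups. Put $m=g_0j$ and $\rho=(j-1)/(m-1)$. With probability at least $1-\eta$,*
$$\sum_{i\text{ plain}}\bar R(H_i)\le2(1+\eta)\rho Q.$$

*Proof.* Let $R^*$ and $W^*$ be the sums of $R_{ab}$ and $W_{ab}$ over the $\rho\binom m2$ pairs of plain colors that share a group.

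All plain colors have probability $1/(gj)$, and the answers depend only on the partition. Hence the law of the array $(W_{ab})$, indexed by pairs of plain colors, is invariant under permutations of those colors. Its entries sum to at most $Q$, so $EW_{ab}\le Q/\binom m2$. Lemma 2.1 and the assumption on $Q$ give
$$E|R^*-2W^*|\le\rho\binom m2\sqrt{2Q\Big/\binom m2}\le\rho m\sqrt Q\le\frac{\rho Q}{\sqrt j}.\tag{5}$$

Let $M$ be the largest number of queried nodes having one plain color, so that $W_{ab}\le R_{ab}\le2M$. At most $2Q$ nodes are queried. Their colors, in order of first appearance, form an initial segment of an i.i.d. sequence. Thus $Ee^M\le m(1+(e-1)/m)^{2Q}$. Since $Q\ge m^2$,
$$EM\le\ln m+2(e-1)Q/m\le4Q/m,\qquad E\sum_{a<b}W_{ab}^2\le 2Q\,EM\le8Q^2/m.$$

By permutation invariance, $W^*$ has the law of $\sum_{a<b}W_{ab}\xi_{ab}$. Here $\xi_{ab}$ indicates that $a$ and $b$ share a part in an independent uniform partition of the $m$ colors into parts of size $j$. Each indicator has mean $\rho$, and their products satisfy the following bounds.

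- If two distinct pairs share a color, the expected product is $\rho(j-2)/(m-2)\le\rho^2$.
- If the pairs $\{a,b\}$ and $\{c,d\}$ are disjoint, it is at most $\rho(j-1)/(m-3)=\rho^2(1+2/(m-3))$. Indeed, given $\xi_{ab}=1$, the color $c$ has at most $j-1$ companions among the $m-3$ interchangeable remaining colors.

Given the array, the sum therefore has mean at most $\rho Q$. Its conditional variance has expectation at most
$$\rho\cdot\frac{8Q^2}m+\frac{2\rho^2Q^2}{m-3}\le\frac{9(\rho Q)^2}{j-1}.$$
Writing $x_+=\max\{x,0\}$, we get $E(W^*-\rho Q)_+\le3\rho Q/\sqrt{j-1}$. Together with (5), this gives
$$E(R^*-2\rho Q)_+\le\frac{7\rho Q}{\sqrt{j-1}}\le2\eta^2\rho Q.$$

By Lemma 2.2, the sum in the statement is the conditional expectation of $R^*$ given $\mathcal F$ and the bits. By Jensen's inequality it satisfies the same bound as $R^*$. Markov's inequality finishes the proof. ∎

**LEMMA 2.4.** *With probability at least $1-4\eta$,*
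$$V\ge\frac{\eta^3g}{12}e^{-D},\qquad\text{where }D=(1+3\eta)\frac{2\beta(2-\beta)Q}{(gj)^2}.$$

*Proof.* For large $g$ we have $g_0\ge(1-2\theta)g$ with probability at least $1-\eta$. So, except with probability $2\eta$, both this and the conclusion of Lemma 2.3 hold. In that case at least $\eta g_0/(1+\eta)\ge5\eta g/6$ plain groups satisfy
$$\bar R(H_i)\le2(1+\eta)^2\rho Q/g_0.$$
For each of them, Theorem 2.1 gives
$$\ln\frac{P_0(H_i)}{P_\beta(H_i)}\le\frac{\beta(2-\beta)}{j(j-1)}\bar R(H_i)\le(1+\eta)^2\frac{2\beta(2-\beta)Q}{m(m-1)}\le D.$$
The last step holds for large $g$ because $m\ge(1-2\eta^2)gj$ and $(1+\eta)^2/(1-2\eta^2)^2<1+3\eta$. By Lemma 2.2, these groups have $q_i/(1-q_i)\ge\theta e^{-D}$.

Next,
$$\Pr(X_i=0,\ q_i>1/2)=E\big[(1-q_i)\mathbf 1_{q_i>1/2}\big]\le Eq_i=\eta^2.$$
Except with probability $2\eta$, at most $\eta g/2$ plain groups therefore have $q_i>1/2$. Discarding them leaves at least $\eta g/3$ groups, each with $q_i(1-q_i)\ge\theta e^{-D}/4$. ∎

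*Proof of Theorem 2.2.* Choose $\eta\le1/10$ so small that
$$\frac{(1+3\eta)^2}{(1-2\eta)^2}(1-\epsilon)\le1-\frac\epsilon2,\qquad\frac{(1-4\eta)(1-\eta)}{1-\epsilon}>1+\eta.\tag{6}$$
For part 1, set $k=1/p$ and $\alpha=\beta=1$. For part 2, set $\beta=(1+3\eta)\alpha$, which is at most 1 by (6). In both cases put
$$L=\ln\frac k\delta,\qquad g=\Big\lfloor\frac{(1-\eta)k}{j+1}\Big\rfloor,\qquad Q=\Big\lfloor\frac{(1-\epsilon)k^2L}{2\alpha(2-\alpha)}\Big\rfloor.$$
If $C$ is large enough in terms of $\epsilon$, then $(1-2\eta)k\le gj\le k$ and $Q\ge j(gj)^2$, and the three lemmas apply.

There are at most $k$ colors. Each has probability at most $1/(gj)$ and at least
$$\frac\beta{g(j+1)}\ge\frac{\alpha}{(1-\eta)k}.$$
By Chernoff's bound, every color class has size within a factor $1\pm\eta$ of its expectation, except with probability $2k\exp(-\eta^2\alpha n/(3k))\le\eta\delta$. On this event, in part 1 every class has at least $pn$ nodes. In part 2 the ratio of the smallest class to the largest is at least
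$$\frac{1-\eta}{1+\eta}\cdot\frac{\beta j}{j+1}\ge\alpha.$$
In either case the input is admissible, and the only correct answer is $gj+\sum_iX_i$.

Suppose some algorithm has budget $Q$ and error $\delta$. Stop it after $Q$ queries and fix its random bits favorably. We obtain a deterministic algorithm that determines $\sum_iX_i$ with error at most $(1+\eta)\delta$.

Since $\beta(2-\beta)\le(1+3\eta)\alpha(2-\alpha)$, the first inequality of (6) gives $D\le(1-\epsilon/2)L$. By Lemma 2.4, with probability at least $1-4\eta$,
$$V\ge A\delta,\qquad\text{where }A=\frac{\eta^3g}{12k}\,k^{\epsilon/2}.$$
The quantity $A$ tends to infinity with $k$, so we may assume $\Phi(A(1-\epsilon))\ge1-\eta$. By Lemma 2.2, the concavity of $\Phi$, and $\delta\le1-\epsilon$, the error is at least
$$(1-4\eta)\Phi(A\delta)\ge(1-4\eta)\frac\delta{1-\epsilon}\Phi(A(1-\epsilon))>(1+\eta)\delta.$$
This is a contradiction. ∎

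An algorithm that receives exact answers can flip them at random itself. Theorem 2.2 therefore also holds in the noisy edges model of [1], at every noise rate.

## 3 Algorithms for counting clusters

In this section the answers are exact. Nodes are drawn uniformly and with replacement, and a node compared with itself counts as an ML pair.

### 3.1 Comparing with representatives

The following method is standard; the first phase of the pairwise algorithm in [7] is one instance. We only need to choose the order of comparisons and the stopping rule.

```
Algorithm CountByRepresentatives
Input: Constraint graph; a stopping rule.
Output: A number of clusters.
1. Start with an empty list of representatives.
2. Repeat until the stopping rule applies:
3.     Draw a node u.
4.     Compare u with the representatives in uniformly
       random order, stopping at the first ML answer.
5.     If there was no ML answer, add u to the list.
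6. Return the length of the list.
```

For Threshold$(p)$, stop after $\lceil p^{-1}\ln(2/(p\delta))\rceil$ draws, or earlier if the list reaches length $\lfloor1/p\rfloor$. For Balanced$(k,\alpha)$, stop when the list has length $\ell$ and the number of draws is at least
$$T_\ell=\Big\lceil\frac{\ell+1}\alpha\ln\frac{18(\ell+1)}\delta\Big\rceil.$$
Like the second algorithm of [1], this rule does not use $k$.

**THEOREM 3.1.** *Algorithm CountByRepresentatives has error $\delta$ with budget*

1. *$(1+o(1))\frac1{2p^2}\ln\frac1{p\delta}$ for Threshold$(p)$, as $p\to0$;*
2. *$(1+o(1))\frac{k^2}{2\alpha}\ln\frac k\delta$ for Balanced$(k,\alpha)$, as $k\to\infty$.*

*The $o(1)$ terms are uniform in $n$, $\delta\in(0,1)$ and $\alpha\in(0,1]$.*

*Proof.* The output never exceeds the number of clusters. In part 1 there are at most $\lfloor1/p\rfloor$ big clusters, so an early stop is correct. The probability that the full sequence of draws misses a big cluster is at most $\delta/2$.

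In part 2, let $\kappa\le k$ be the true number of clusters. The fraction of the nodes in any $\ell$ clusters is at most
$$\frac\ell{\ell+\alpha(\kappa-\ell)}\le(\ell/\kappa)^\alpha.$$
So the probability of stopping with $1\le\ell<\kappa$ representatives is at most $\binom\kappa\ell(\ell/\kappa)^{\alpha T_\ell}$. By convexity of $-\ln(1-x)$,
$$\ln\binom\kappa\ell=\sum_{i=\ell+1}^\kappa-\ln\Big(1-\frac\ell i\Big)\le\sum_{i=\ell+1}^\kappa\frac{(\ell+1)\ln(\ell+1)}i\le(\ell+1)\ln(\ell+1)\ln\frac\kappa\ell.$$
That probability is therefore at most $y_\ell^{\ln(18/\delta)}$, where
$$y_\ell=(\ell/\kappa)^{\ell+1}\le\exp\big(-(\ell+1)(\kappa-\ell)/\kappa\big).$$
We have both $y_\ell\le1/e$ and $y_\ell\le\exp(-\frac12\min\{\ell+1,\kappa-\ell\})$. The second bound gives $\sum_\ell y_\ell\le2/(\sqrt e-1)<3.1$. The total probability of a wrong answer is thus at most $3.1e\delta/18<\delta/2$.

It remains to count queries. In part 1 put $k=\lfloor1/p\rfloor$. In both parts let $T$ be the bound on the number of draws, so that $T=T_k$ in part 2. Draws that enlarge the list cost at most $k^2/2$ in total. Every other draw costs at most $k$, with conditional mean at most $(k+1)/2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the total is at most
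$$\frac{k^2}2+\frac{(k+1)T}2+k\sqrt{\frac T2\ln\frac2\delta}.$$
Since $T\ge k\ln(2k/\delta)$, this is $(1+o(1))kT/2$. ∎

### 3.2 Choosing all queries in advance

The first algorithm of [1] is non-adaptive: it examines all pairs in a sample. The superfluous logarithm can be removed while keeping this property. The sampled part of a big cluster need not be connected. It only needs one large component, and constant average degree within the cluster suffices for that. We use the usual two-round exposure of random graph theory [14].

```
Algorithm CountByLargeComponents
Input: Constraint graph; fraction p; error δ.
Output: A number of clusters.
1. Set s ← ⌈ln(20/(pδ))⌉ and r ← ⌈8s/p⌉. Draw r nodes.
2. Choose two independent G(r, 2/s) graphs E1, E2 on the
   draws, and query all their edges.
3. Call a component of the ML edges of E1 large if it
   contains at least s draws.
4. Merge large components joined by an ML edge of E2.
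5. Return the number of large components after merging.
```

**THEOREM 3.2.** *For all $p,\delta\in(0,1)$, Algorithm CountByLargeComponents solves Threshold$(p)$ non-adaptively with error $\delta$ and budget $324p^{-2}\lceil\ln(20/(p\delta))\rceil$.*

*Proof.* The answer is correct if every big cluster contains a large component and every two large components are joined by an edge of $E_2$.

By Chernoff's bound, a given big cluster receives fewer than $3s$ draws with probability at most $e^{-s}$. Otherwise, consider the graph induced by $E_1$ on its first $3s$ draws. If all its components have fewer than $s$ vertices, some union of them has between $s$ and $2s$ vertices. This gives an empty cut across at least $2s^2$ pairs. Such a cut exists with probability at most $2^{3s}e^{-4s}\le e^{-s}$.

There are at most $r/s\le9/p$ large components. Each pair of them lacks an $E_2$ edge with probability at most $e^{-2s}$.

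The expected number of queries is at most $2r^2/s\le162s/p^2$. By Chernoff's bound, the number exceeds $324s/p^2$ with probability at most $e^{-s}$. The total failure probability is at most $3e^{-s}/p+41e^{-2s}/p^2<\delta$. ∎

### 3.3 Dealing with very unequal clusters

One might expect the factor $2-\alpha$ in Theorem 2.2 to be an artifact of the proof. It cannot be removed entirely. When we are looking for a rare cluster, an ML answer between two unclassified nodes lets us discard both, since they are unlikely both to belong to it.

**THEOREM 3.3.** *Fix $\alpha,\delta\in(0,1)$. As $k\to\infty$, Balanced$(k,\alpha)$ can be solved with error $\delta$ and budget*
$$(1+o(1))\,\frac{3/8+2\sqrt\alpha}{1-\sqrt\alpha}\cdot\frac{k^2}\alpha\ln k.$$
*For $\alpha\le1/500$ the coefficient is smaller than $1/2$.*

*Proof.* Work in independent batches. In each batch, nodes are drawn at the times of a rate-one Poisson process on $[0,B]$, where $B=k/\sqrt\alpha$. Keep a *pool*, initially empty, and compare each new node with its members in random order. At the first ML answer, discard both nodes. If there is none, put the new node in the pool. At the end of the batch, use at most $k^2$ queries to merge the pool into a permanent list of representatives. The output is the final length of this list.

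Let cluster $a$ contain a fraction $\mu_a\ge\alpha/k$ of the nodes. It has a member in the pool exactly when it has been drawn an odd number of times. At time $t$ this has probability $x_a(t)=(1-e^{-2\mu_at})/2$, independently for different clusters. In particular $x_a(B)\ge\sqrt\alpha-\alpha$. Thus $\lceil\ln(2k/\delta)/(\sqrt\alpha-\alpha)\rceil$ batches find every cluster with probability at least $1-\delta/2$.

A node from $a$ arriving at time $t$ is compared with a member of $b\ne a$ with probability
$$x_b(t)\Big(1-\frac{x_a(t)}2\Big)\le\frac38+\frac18e^{-2\mu_at}.$$
The expected number of CL answers in the pool is therefore at most
$$k\sum_a\int_0^B\mu_a\Big(\frac38+\frac18e^{-2\mu_at}\Big)dt\le\frac{3kB}8+\frac{k^2}{16}.$$
Include the ML answers, and charge $k^2$ for the merge. The batch costs are then i.i.d., with mean at most $kB(3/8+2\sqrt\alpha+1/k)$ and second moment $O(k^2B^2)$. The number of batches tends to infinity, so by Chebyshev's inequality the total is within the stated budget with probability $1-o(1)$. ∎

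## 4 Conclusion

For small thresholds and large noise-free graphs, the counting problem of [1] costs as much, to first order, as finding a representative of every big cluster by the simplest method. No arrangement of comparisons among unclassified nodes improves the leading term. The underlying reason is Theorem 2.1, which bounds the evidence in an arbitrary constraint graph by the connectivity of its two-color subgraphs.

Several questions remain open. For Balanced$(k,\alpha)$ with small fixed $\alpha$ and fixed error, we have only placed the coefficient of $(k^2/\alpha)\ln k$ between about $1/4$ and about $3/8$. Theorem 2.2 does not cover exactly equal clusters, $\alpha=1$. We have not determined the best constant for non-adaptive algorithms. Finally, our lower bounds persist under edge noise, but our algorithms assume exact answers.
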